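\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\begin{center}
{\large \bf Feller's Strong Law and the Existence of Exact Upper Sequences\\ in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $S_n$ be the partial sums of independent random variables $X_n$ in a real separable Banach space, with arbitrary and possibly different distributions. We prove that $0<\limsup\|S_n\|/b_n<\infty$ almost surely for some sequence $b_n\uparrow\infty$ if and only if either the summands themselves admit such a sequence, or $\max_{k\le n}\|X_k\|/\max_{k\le n}\|S_k\|\to0$ in probability along a subsequence. In every other case Feller's test is valid for all $b_n\uparrow\infty$: the upper limit is $0$ if $\sum\PP(\|X_n\|>b_n)$ converges and $\infty$ if it diverges. With weighted maxima, the same alternative holds within each class of normings $b_n/a_n\uparrow\infty$, where $a_n$ is positive and nondecreasing. For nondegenerate identically distributed summands centered at truncated means and $a_n=n^{1/p}$, $0<p\le\infty$, we express the criterion through mean exit times from balls, with an additional condition on weak variances when $p=2$. This extends Kesten's theorem on iterated logarithm behavior to every separable Banach space. For such summands and $2<q<\infty$, an exact norming can always be chosen with $b_n/n^{1/q}\uparrow\infty$, whenever one exists at all, if and only if the space has cotype smaller than $q$. For $q=2$ this is possible if and only if the space is finite dimensional.

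\vskip 0.3cm

\noindent {\bf Running Head}: Exact Upper Sequences

\section{Introduction and the main results}

Feller (1946) showed that the growth of a heavy-tailed random walk is decided by a single series. For summands without a mean his strong law of large numbers (SLLN) is the following. Throughout, $S_n=\sum_{i=1}^nX_i$, and $\uparrow$ means nondecreasing.

\vskip 0.3cm

\noindent {\bf Theorem A}.~(Feller (1946)). {\it Let $\{X,X_n;~n\ge1\}$ be independent and identically distributed (i.i.d.) real random variables with $\EE|X|=\infty$, and let $0<b_n/n\uparrow$. Then $S_n/b_n\to0$ almost surely (a.s.) if $\sum_n\PP(|X|>b_n)<\infty$, and $\limsup_n|S_n|/b_n=\infty$ a.s.\ otherwise.}

\vskip 0.3cm

Let $(\BB,\|\cdot\|)$ be a real separable Banach space. For i.i.d.\ $\BB$-valued summands and a norming sequence $\{b_n\}$, write $\gamma_n=n\EE(XI\{\|X\|\le b_n\})$. Li, Liang, and Rosalsky found that Feller's test passes from one norming sequence to all faster ones.

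\vskip 0.3cm

\noindent {\bf Theorem B}.~(Li, Liang, and Rosalsky (2017 b)). {\it Let $\{a_n\}$ and $\{b_n\}$ be positive and increasing, with $a_n\to\infty$ and $b_n/a_n\uparrow$. Assume that $S_n/a_n\to0$ a.s.\ for all symmetric $\BB$-valued $X$ with $\sum_n\PP(\|X\|>a_n)<\infty$. Then every $\BB$-valued $X$ satisfies
\begin{equation}\label{feller}
\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}=
\begin{cases}0~~\mbox{a.s.}&\mbox{if }\sum_n\PP(\|X\|>b_n)<\infty,\\ \infty~~\mbox{a.s.}&\mbox{if }\sum_n\PP(\|X\|>b_n)=\infty.\end{cases}
\end{equation}}

They point out that \eqref{feller} leaves no room for a law of the iterated logarithm (LIL) with any of these normings. Call a sequence $0<b_n\uparrow\infty$ an {\it exact upper sequence} for $\{Z_n\}$ if
\[
0<\limsup_{n\to\infty}\|Z_n\|/b_n<\infty~~\mbox{a.s.}
\]
The hypothesis of Theorem B concerns all symmetric laws on $\BB$ at once. We ask instead which individual sequences of summands obey Feller's test, and which have an exact upper sequence. For i.i.d.\ real summands the second question has a classical answer, whose necessity part goes back to Rogozin (1968) and Heyde (1969).

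\vskip 0.3cm

\noindent {\bf Theorem C}.~(Kesten (1972)). {\it For nondegenerate i.i.d.\ real summands, $\{S_n-{\rm med}(S_n)\}$ has an exact upper sequence if and only if $X$ is in the domain of partial attraction of the normal law, that is,
$\liminf_{t\to\infty}t^2\PP(|X|>t)/\EE(X^2I\{|X|\le t\})=0$.}

\vskip 0.3cm

Pruitt (1981 a) treated other centerings and one-sided limits. Kuelbs and Zinn (1983) took the problem to Banach spaces, where they related LIL behavior of i.i.d.\ sums to partial attraction to Gaussian laws. For real summands with different distributions, Rogozin (1968) gave a sufficient condition for nonexistence; see also the note of Vvedenskaya (1984), with which we have not been able to make a detailed comparison. Much more is known when the norming is prescribed: see Martikainen and Petrov (1977), Klass (1976), Einmahl (1993), and Einmahl and Li (2005, 2008). We know of no earlier necessary and sufficient condition for existence in an arbitrary Banach space, or for arbitrary independent summands on the line. This paper gives one condition that covers both.

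Let $\{X_n;~n\ge1\}$ be independent $\BB$-valued random variables and let $a=\{a_n\}$ be positive and nondecreasing. Put
\[
\CC(a)=\{b=\{b_n\};~0<b_n/a_n\uparrow\infty\},\qquad
M_n=\max_{k\le n}\frac{\|X_k\|}{a_k},\qquad T_n=\max_{k\le n}\frac{\|S_k\|}{a_k}.
\]
For $a_n\equiv1$ the class $\CC(a)$ contains every sequence $0<b_n\uparrow\infty$. With the convention $0/0=1$ we have $0<M_n/T_n\le2$. Consider two conditions, one on the jumps and one on the negligibility of the largest term:
\begin{align}
&\sum_{n}\PP(\|X_n\|>b_n)=\infty~~\mbox{and}~~\sum_{n}\PP(\|X_n\|>2b_n)<\infty~~\mbox{for some }b\in\CC(a),\tag{J}\\
&\liminf_{n\to\infty}\EE(M_n/T_n)=0.\tag{N}
\end{align}
By the Borel-Cantelli lemma, (J) says that $\{X_n\}$ has an exact upper sequence in $\CC(a)$. Condition (N) says that $M_n/T_n\to0$ in probability along a subsequence. Our main theorem is as follows.

\begin{theorem}\label{main}
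Let $\{X_n;~n\ge1\}$ be independent $\BB$-valued random variables and let $\{a_n\}$ be positive and nondecreasing.

{\bf (i)} If {\rm (J)} or {\rm (N)} holds, then $\limsup_n\|S_n\|/b_n=1$ a.s.\ for some $b\in\CC(a)$.

{\bf (ii)} If neither holds, then for every $b\in\CC(a)$,
\[
\limsup_{n\to\infty}\frac{\|S_n\|}{b_n}=
\begin{cases}0~~\mbox{a.s.}&\mbox{if }\sum_n\PP(\|X_n\|>b_n)<\infty,\\ \infty~~\mbox{a.s.}&\mbox{if }\sum_n\PP(\|X_n\|>b_n)=\infty.\end{cases}
\]
In particular, $\{S_n\}$ has an exact upper sequence in $\CC(a)$ if and only if {\rm (J)} or {\rm (N)} holds.
\end{theorem}

\begin{remark}\rm
No moment, symmetry, or geometric assumption is made, and neither condition involves large deviations of the sums. Both conditions are needed. Let $\{R,R_n\}$ be a Rademacher sequence and $a_n\equiv1$. Then $X_n=R_n$ satisfies only (N), and $X_n=2^nR_n$ satisfies only (J).
\end{remark}

\begin{remark}\rm
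The failure of (J) is a doubling property of the tails, and it has a finite form. Put $\xi_k=\|X_k\|/a_k$. If $\sup_k\xi_k<\infty$ a.s., then (J) fails. Otherwise (J) fails if and only if there is $\delta>0$ such that, for all $n$ and all $0<v_1\le\dots\le v_n$,
\[
\sum_{k\le n}\PP(\xi_k>2v_k)\le\delta\quad\Longrightarrow\quad\sum_{k\le n}\PP(\xi_k>v_k)\le1/\delta .
\]
For the ``if'' part, apply this to $v_k=\max(b_k/a_k,A)$ with $A$ large. For the converse, continue counterexamples for $\delta=2^{-i}$, $i\ge1$, by $+\infty$ and take their pointwise infimum.
\end{remark}

In Hilbert space, (N) can be read off from the distributions of the norms.

\begin{corollary}\label{hilbert}
Let $\{X_n;~n\ge1\}$ be independent symmetric random variables in a separable Hilbert space. Then $\{S_n\}$ has an exact upper sequence if and only if $\{X_n\}$ has one, or there are integers $n_j$ and numbers $t_j>0$ with
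\begin{equation}\label{lind}
\sum_{k\le n_j}\PP(\|X_k\|>t_j)\to0\quad\mbox{and}\quad t_j^{-2}\sum_{k\le n_j}\EE\left(\|X_k\|^2I\{\|X_k\|\le t_j\}\right)\to\infty .
\end{equation}
On the line, the second possibility occurs if and only if, along a subsequence and for some constants $\beta_n>0$, $S_n/\beta_n$ is asymptotically standard normal and $\max_{k\le n}|X_k|/\beta_n\to0$ in probability.
\end{corollary}

\begin{remark}\rm
On the line, L\'evy's symmetrization inequality shows that $\{S_n-{\rm med}(S_n)\}$ has the same exact upper sequences as the symmetrized sums. Thus Corollary \ref{hilbert} settles the existence problem of Rogozin (1968) for arbitrary independent real summands. For symmetric summands his condition is $t^2\PP(|X_n|>t)\ge c\,\EE(X_n^2I\{|X_n|\le t\})$ for all $n$ and $t$. It excludes both (J) and \eqref{lind}.
\end{remark}

We return to the setting of Theorem B. Let $X$ be nondegenerate, let $\{X',X_n'\}$ be an independent copy of the i.i.d.\ sequence $\{X,X_n\}$, and put $Y=X-X'$, $Y_n=X_n-X_n'$, and $U_n=\sum_{i\le n}Y_i$. For $t>0$ and $0<p<\infty$ define
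\begin{gather*}
\tau(t)=\inf\{n;~\|U_n\|>t\},\qquad G(t)=\PP(\|Y\|>t),\qquad H(t)=\sup_{f\in\BB^*,\,\|f\|\le1}\EE\left(f(Y)^2I\{\|Y\|\le t\}\right),\\
Q_p(t)=\EE\min(\|Y\|^p/t^p,1),\qquad Q_\infty(t)=G(4t).
\end{gather*}
Write $\CC_p$ for $\CC(\{n^{1/p}\})$, where $1/\infty=0$. Let $Lx=\log\max(x,e)$ and $LLx=L(Lx)$.

\begin{theorem}\label{iid}
Let $\{X,X_n;~n\ge1\}$ be nondegenerate i.i.d.\ $\BB$-valued random variables and let $\{a_n\}$ be positive and nondecreasing. Exactly one of the following holds:

{\rm (F)}~~\eqref{feller} is true for every $b\in\CC(a)$;

{\rm (E)}~~$0<\limsup_n\|S_n-\gamma_n\|/b_n<\infty$ a.s.\ for some $b\in\CC(a)$.

\noindent Case {\rm (E)} occurs if and only if $\{Y_n\}$ satisfies {\rm (J)} or {\rm (N)}. For the class $\CC_p$ with $0<p\le\infty$ and $p\ne2$, case {\rm (F)} occurs if and only if
\begin{equation}\label{exit}
\liminf_{t\to\infty}Q_p(t)\,\EE\tau(t)>0 .
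\end{equation}
For the class $\CC_2$, case {\rm (F)} occurs if and only if \eqref{exit} holds with $p=2$ and
\begin{equation}\label{weak}
\sup_{1\le y\le t}\frac{H(y)\,LL(t/y)}{t^2Q_2(t)}<\infty .
\end{equation}
\end{theorem}

\begin{remark}\rm
Taking $p=\infty$ gives Kesten's theorem in an arbitrary separable Banach space: a nondegenerate $X$ has LIL behavior with some norming if and only if
\[
\liminf_{t\to\infty}\PP(\|Y\|>4t)\,\EE\tau(t)=0 .
\]
On the line $\EE\tau(t)$ is of the order $1/Q_2(t)$ (Pruitt (1981 b)). There the case $p=\infty$ is Theorem C for $Y$, and the case $p<2$ is Feller's SLLN.
\end{remark}

Theorem B and the SLLN of de Acosta (1981) show that, for $1\le p<2$, Rademacher type $p$ rules out exact upper sequences in $\CC_p$. Our last result shows that cotype has the opposite effect. Recall that $\BB$ has {\it cotype} $r\in[2,\infty)$ if there is $C$ with $\sum\|z_i\|^r\le C\,\EE\|\sum R_iz_i\|^r$ for all finite families $z_i\in\BB$.

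\begin{theorem}\label{cotype}
Let $2\le q<\infty$. The following statements are equivalent.

{\bf (i)} Every nondegenerate $\BB$-valued $X$ that satisfies {\rm (E)} for $\CC_\infty$ also satisfies {\rm (E)} for $\CC_q$.

{\bf (ii)} $\BB$ is finite dimensional, or $\BB$ has cotype $r$ for some $2\le r<q$.
\end{theorem}

\begin{remark}\rm
Thus the customary requirement $b_n/\sqrt n\uparrow\infty$ loses some LIL behavior in every infinite dimensional space. In a space without finite cotype, so does every requirement $b_n/n^\epsilon\uparrow\infty$ with $\epsilon>0$. We claim no novelty for the i.i.d.\ statements in finite dimensions, or for the case $p=\infty$ of Theorem \ref{iid} in Hilbert space, which belong to the work of Kesten, Pruitt, and Kuelbs and Zinn.
\end{remark}

Theorem \ref{main} and its corollary are proved in Section 2, and Theorems \ref{iid} and \ref{cotype} in Section 3. The main new step is Lemma \ref{scalar}, which turns the mere failure of (J) into a summable moment bound. Its first two steps adapt the argument that leads to the $\delta_2$ condition for modular sequence spaces (see Musielak (1983)). The bound lets us pass from an estimate in probability to an a.s.\ limit, in the spirit of Kuelbs and Zinn (1979) and de Acosta (1981). Normings built along sparse subsequences go back to Kesten (1972); for the use of quantiles, compare Klass and Tomkins (1984).

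\section{Proof of Theorem \ref{main}}

In this section we write
\[
\xi_k=\|X_k\|/a_k,\qquad\Lambda(n,t)=\sum_{k\le n}\PP(\xi_k>t),\qquad m_n=\min\{t\ge0;~\PP(T_n\le t)\ge1/2\}.
\]
Let $T_n^{[t]}$ be the analogue of $T_n$ for the variables $X_kI\{\xi_k\le t\}$. For $b_n\uparrow\infty$, the upper limit of $\|S_n\|/b_n$ is a.s.\ constant by Kolmogorov's zero-one law. We need four lemmas, the first of which is a form of the inequalities of Hoffmann-J\o rgensen (1974).

\begin{lemma}\label{hj}
For all $n\ge1$ and $t>0$,
\begin{equation}\label{hj1}
\PP(T_n>4t)\le\PP(T_n>t)^2+\PP(M_n>t).
\end{equation}
For $0<c<1$ and $s\ge1$ there is a constant $C$, depending only on $c$ and $s$, such that
\begin{equation}\label{hj2}
\PP(T_n\le t)\ge c\quad\Longrightarrow\quad\EE T_n^s\le C\left(t^s+\EE M_n^s\right).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~In $\BB^n$ with the maximum norm, the independent vectors $(X_iI\{k\ge i\}/a_k)_{k\le n}$ have norms $\xi_i$, and their partial sums have norms $T_1\le\dots\le T_n$. So \eqref{hj1} follows from Proposition 6.7 of Ledoux and Talagrand (1991).

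For \eqref{hj2} we may assume $\EE M_n^s<\infty$, and then $\EE T_n^s<\infty$. Let $\theta=4^{-s}/2$ and $x=t+(2\EE M_n^s/(c\theta))^{1/s}$. The numbers $\pi_r=\PP(T_n>4^rx)$ are at most $1-c$, so \eqref{hj1} gives $\pi_{r+1}\le(1-c)\pi_r+c\theta/2$. Hence $\pi_r\le\theta$ for some $r=r(c,s)$. Integrating \eqref{hj1} yields
\[
4^{-s}\,\EE T_n^s\le(4^rx)^s+\theta\,\EE T_n^s+\EE M_n^s,
\]
and \eqref{hj2} follows.~$\Box$

\begin{lemma}\label{neg}
{\bf (i)} If {\rm (N)} holds, then $m_n\to\infty$, and there is a subsequence along which $\Lambda(n,\epsilon m_n)\to0$ for every $\epsilon>0$.

{\bf (ii)} If {\rm (N)} fails, then there are constants $0<c\le1/3$ and $K_s$, $s\ge1$, such that for all $n\ge1$ and $t>0$,
\begin{equation}\label{dom}
\Lambda(n,t)\le c\quad\Longrightarrow\quad\PP(T_n\le t/c)\ge2c~~\mbox{and}~~\EE\big(T_n^{[t]}\big)^s\le K_st^s .
\end{equation}

{\bf (iii)} Suppose there are $c,K,t_0>0$ such that $\PP(T_n\le Kt)\ge1/2$ whenever $t\ge t_0$ and $\Lambda(n,t)\le c$. Then {\rm (N)} fails.
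\end{lemma}

\noindent{\it Proof}~~(i) On $\{\sup_nT_n<\infty\}$ the ratio $M_n/T_n$ has a positive limit. So (N) forces $T_n\uparrow\infty$ a.s., and $m_n\to\infty$.

Fix $n$. Let $T^{(i)}$ be the value of $T_n$ when $X_i$ is replaced by $0$, so that $|T_n-T^{(i)}|\le\xi_i$. The event
\[
E_i=\left\{T^{(i)}\le3m_n,~~\xi_k\le2m_n\mbox{ for all }k\le n,~k\ne i\right\}
\]
is independent of $X_i$. It contains $\{T_n\le m_n\}$ because $M_n\le2T_n$. The events $E_i\cap\{\xi_i>2m_n\}$, $i\le n$, are disjoint, and on each of them $T_n\le3m_n+\xi_i\le3M_n$. Therefore
\[
\Lambda(n,2m_n)\le2\,\PP(M_n/T_n\ge1/3).
\]
Take a subsequence along which $M_n/T_n\to0$ in probability. Along it $\PP(T_n\ne T_n^{[2m_n]})\to0$. Since $\PP(T_n^{[2m_n]}\le m_n)\ge1/2$, \eqref{hj2} shows that $T_n/m_n$ is bounded in probability along the subsequence. Hence $M_n/m_n\to0$ in probability along it. It remains to use $\Lambda(n,t)\le-\log\PP(M_n\le t)$.

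(ii) Here $\inf_n\EE(M_n/T_n)>0$. As the ratio is at most $2$, there is $c>0$ with $\PP(M_n\ge cT_n)\ge3c$ for all $n$. If $\Lambda(n,t)\le c$, the event $\{cT_n\le M_n\le t\}$ has probability at least $2c$, and on it $T_n=T_n^{[t]}\le t/c$. Now apply \eqref{hj2} to the truncated variables.

(iii) If (N) held, we could take $t=m_n/(2K)$ far along the subsequence in (i). This gives $\PP(T_n\le m_n/2)\ge1/2$, contrary to the definition of $m_n$.~$\Box$

\begin{lemma}\label{build}
If {\rm (N)} holds, then $\{S_n\}$ has an exact upper sequence in $\CC(a)$.
\end{lemma}

\noindent{\it Proof}~~Put $n_0=0$, $q_0=0$, $S_0=0$, and $T_0=0$. By Lemma \ref{neg} (i) we can choose successively $n_j>n_{j-1}$ with
\[
m_{n_j}\ge q_{j-1}+1,\qquad\Lambda(n_j,m_{n_j})\le2^{-j},\qquad\PP(T_{n_{j-1}}>m_{n_j}/3)\le2^{-j},
\]
and then set $q_j=\min\{t;~\PP(T_{n_j}>t)\le1/(j+1)\}$. Note that $q_j\ge m_{n_j}$ and $\PP(T_{n_j}\ge q_j)\ge1/(j+1)$. Define $b_k=a_kq_j$ for $n_{j-1}<k\le n_j$. Then $b\in\CC(a)$.

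By \eqref{hj1}, $\PP(T_{n_j}>4q_j)\le(j+1)^{-2}+2^{-j}$. So $\limsup_k\|S_k\|/b_k\le4$ a.s.

The variables $D_j=\max_{n_{j-1}<k\le n_j}\|S_k-S_{n_{j-1}}\|/a_k$ are independent, and $T_{n_j}\le T_{n_{j-1}}+D_j$. Hence
\[
\PP(D_j\ge2q_j/3)\ge(j+1)^{-1}-2^{-j}.
\]
By the Borel-Cantelli lemma, a.s.\ $D_j\ge2q_j/3$ infinitely often, while $T_{n_{j-1}}\le q_j/3$ eventually. When both occur, $\|S_k\|/a_k\ge q_j/3$ for some $k\in(n_{j-1},n_j]$. So $\limsup_k\|S_k\|/b_k\ge1/3$ a.s.~$\Box$

\vskip 0.3cm

The next lemma concerns only the distributions of the $\xi_k$.

\begin{lemma}\label{scalar}
Suppose that {\rm (J)} fails and that $\sum_k\PP(\xi_k>t)=\infty$ for all $t>0$. Let $0<v_k\uparrow\infty$ satisfy $\sum_k\PP(\xi_k>v_k)<\infty$, and put $n_j=\#\{k;~v_k\le2^j\}$, $j\ge0$. Then for each $0<c<1$ there are $s\ge1$, $j_0\ge1$, and numbers $w_j>0$ such that $\Lambda(n_j,w_j)\le c$ for $j\ge j_0$ and
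\begin{equation}\label{key}
\sum_{j\ge j_0}2^{-js}\Big(w_j^s+\sum_{k\le n_j}\EE\left(\xi_k^sI\{w_j<\xi_k\le2^j\}\right)\Big)<\infty .
\end{equation}
\end{lemma}

\noindent{\it Proof}~~For integers $j,n\ge0$ let
\[
f_j(n)=\sum_{k\le n}\PP(2^j<\xi_k\le2^{j+1}),\qquad F_j(n)=\sum_{i\ge j}f_i(n)=\Lambda(n,2^j).
\]
A {\it path} is a nondecreasing sequence $u=(u_j)_{j\ge0}$ of nonnegative integers. Define its cost and its shift by
\[
W(u)=\sum_{j\ge0}f_j(u_j),\qquad(\sigma u)_j=u_{j+1}.
\]
The cost is monotone in $u$, and $F_j(u_j)\le W(u)$. We first observe that
\begin{equation}\label{shift}
W(u)<\infty\quad\Longrightarrow\quad W(\sigma u)<\infty .
\end{equation}
If $u$ is bounded, then $W(\sigma u)\le\max_ju_j$. If not, put $x_k=2^{\min\{j;\,u_j\ge k\}}$. Then $x_k\uparrow\infty$, $W(u)=\sum_k\PP(\xi_k>x_k)$, and $W(\sigma u)\le\sum_k\PP(\xi_k>x_k/2)$. So \eqref{shift} follows from the failure of (J) for $b_k=a_kx_k/2$.

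\vskip 0.2cm

{\it Step 1. There is $0<\delta\le c$ such that $W(u)\le2\delta$ implies $W(\sigma u)\le1/\delta$.}

Otherwise there are paths $u^i$, $i\ge1$, with $W(u^i)\le2^{-i}$ and $W(\sigma u^i)\ge i$. For each $j$ the integers $u^i_j$ are bounded in $i$, because $F_j(u_j^i)\le1$ and $F_j(n)\to\infty$ as $n\to\infty$. So $u=\max_iu^i$ is a path. It satisfies $W(u)\le\sum_iW(u^i)\le1$ and $W(\sigma u)=\infty$, contradicting \eqref{shift}.

\vskip 0.2cm

{\it Step 2. Let $N$ be the path $N_j=\max\{n\ge0;~F_j(n)\le\delta\}$. Then}
\begin{equation}\label{linear}
W(\sigma u)\le\delta^{-2}(1+W(u))\quad\mbox{for every path }u\le N .
\end{equation}

Assume $W(u)<\infty$. Divide $\{1,2,\dots\}$ into consecutive intervals $[\alpha,\beta]$, ending each at the first $\beta$ for which $\sum_{j=\alpha}^\beta f_j(u_j)>\delta$. The last interval is infinite and its sum is at most $\delta$. There are at most $1+W(u)/\delta$ intervals. For each of them define a path $u'$ by $u'_j=0$ for $j<\alpha$ and $u'_j=u_{\min(j,\beta)}$ for $j\ge\alpha$. If $\beta<\infty$, then
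\[
W(u')=\sum_{j=\alpha}^{\beta-1}f_j(u_j)+F_\beta(u_\beta)\le2\delta ,
\]
and if $\beta=\infty$, then $W(u')\le\delta$. By Step 1, $\sum_{j=\alpha}^\beta f_{j-1}(u_j)\le W(\sigma u')\le1/\delta$. Summing over the intervals gives \eqref{linear}.

\vskip 0.2cm

{\it Step 3. Iteration.} For $r\ge0$ define the path $u^{(r)}$ by $u^{(r)}_j=\min(n_{j+r},N_j)$. We have
\[
W(u^{(0)})\le\sum_jf_j(n_j)\le\sum_k\PP(\xi_k>v_k)<\infty
\]
and $u^{(r+1)}\le\sigma u^{(r)}$. By \eqref{linear} and induction, $W(\sigma u^{(r)})\le C(2\delta^{-2})^r$ with $C$ independent of $r$. Fix $s$ with $2^s>2\delta^{-2}$. Then
\begin{equation}\label{geom}
\sum_{r\ge0}2^{-rs}W(\sigma u^{(r)})<\infty .
\end{equation}

{\it Step 4. Choice of $w_j$.} Since $F_j(n_j)\le\sum_{i\ge j}f_i(n_i)\to0$, there is $j_0\ge1$ with $F_j(n_j)\le\delta/2$ for $j\ge j_0$. For such $j$, let $\rho_j$ be the largest $r\in\{0,\dots,j\}$ with $F_{j-r}(n_j)\le\delta$, and put $w_j=2^{j-\rho_j}$. Then $\Lambda(n_j,w_j)\le\delta\le c$. Let
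\[
g_j=\sum_{r=0}^{\min(\rho_j,\,j-1)}2^{-rs}f_{j-r-1}(n_j).
\]
For each $r$ in this sum, $n_j\le N_{j-r}$, and hence $(\sigma u^{(r)})_{j-r-1}=n_j$. So $\sum_{j\ge j_0}g_j<\infty$ by \eqref{geom}.

Splitting $(w_j,2^j]$ into dyadic intervals gives
\[
2^{-js}\sum_{k\le n_j}\EE\left(\xi_k^sI\{w_j<\xi_k\le2^j\}\right)\le g_j .
\]
If $\rho_j=j$, then $w_j=1$. If $\rho_j<j$, then
\[
\sum_{r=0}^{\rho_j}f_{j-r-1}(n_j)=F_{j-\rho_j-1}(n_j)-F_j(n_j)>\delta/2,
\]
so that $g_j\ge2^{-\rho_js}\delta/2$. In both cases $2^{-js}w_j^s\le2^{-js}+2g_j/\delta$. This proves \eqref{key}.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{main}}~~(i) It is enough to find an exact upper sequence in $\CC(a)$ and multiply it by a constant. Under (N) this is Lemma \ref{build}. Suppose that (J) holds with the sequence $b$. Then $1\le\limsup_n\|X_n\|/b_n\le2$ a.s., so $\limsup_n\|S_n\|/b_n\ge1/2$ a.s. If the last upper limit is finite, we are done. If it is infinite, then a.s.\ $\sup_n\|X_n\|/b_n<\infty$ and $\sup_n\|S_n\|/b_n=\infty$. Hence (N) holds with the weights $b$ in place of $a$, and Lemma \ref{build} gives an exact upper sequence in $\CC(b)\subseteq\CC(a)$.

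(ii) Let $b\in\CC(a)$ and $v_k=b_k/a_k$. Suppose first that $\sum_k\PP(\xi_k>v_k)=\infty$. Since (J) fails, $\sum_k\PP(\xi_k>2^rv_k)=\infty$ for every $r\ge1$. So $\limsup_n\|X_n\|/b_n=\infty$ a.s., and the same is true for $S_n$.

Now suppose that $\sum_k\PP(\xi_k>v_k)<\infty$, and take $c$ from Lemma \ref{neg} (ii). If $\sum_k\PP(\xi_k>t)<\infty$ for some $t$, we may increase $t$ until the sum is at most $c$. Then $\PP(\sup_nT_n\le t/c)\ge2c$ by \eqref{dom}. Thus $S_n/b_n\to0$ with positive probability, and hence a.s.

In the remaining case Lemma \ref{scalar} applies. Replacing $v_k$ by $\max(v_k,A)$ changes only finitely many terms, so we may assume $\sum_k\PP(\xi_k>v_k)\le c$. Take $n_j$, $s$, and $w_j$ from that lemma. Let $\bar S_n$, $\bar M_n$, and $\bar T_n$ be formed from the variables $X_kI\{\xi_k\le v_k\}$. By \eqref{dom}, $\PP(\bar T_{n_j}\le w_j/c)\ge c$ for large $j$. Since $v_k\le2^j$ for $k\le n_j$,
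\[
\bar M_{n_j}^s\le w_j^s+\sum_{k\le n_j}\xi_k^sI\{w_j<\xi_k\le2^j\}.
\]
By \eqref{hj2} and \eqref{key}, the series $\sum_j\EE(2^{-j}\bar T_{n_j})^s$ converges. Therefore $2^{-j}\bar T_{n_j}\to0$ a.s. If $2^{j-1}<v_k\le2^j$, then $\|\bar S_k\|/b_k\le2^{1-j}\bar T_{n_j}$, so $\bar S_k/b_k\to0$ a.s. Finally, $S_k-\bar S_k$ is a.s.\ eventually constant by the Borel-Cantelli lemma. Hence $S_k/b_k\to0$ a.s.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Corollary \ref{hilbert}}~~Take $a_n\equiv1$. We show that (N) is equivalent to the existence of $n_j$ and $t_j$ as in \eqref{lind}. Let $B(n,t)=\sum_{k\le n}\EE(\|X_k\|^2I\{\|X_k\|\le t\})$. If (N) fails, then \eqref{dom} and orthogonality give $B(n,t)\le K_2t^2$ whenever $\Lambda(n,t)\le c$. This excludes \eqref{lind}. Conversely, if \eqref{lind} is impossible, there are $0<c\le1/4$ and $K>0$ such that $\Lambda(n,t)\le c$ implies $B(n,t)\le K^2t^2$. Kolmogorov's maximal inequality then gives $\PP(T_n>2Kt)\le1/4+c\le1/2$, so (N) fails by Lemma \ref{neg} (iii).

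On the line, \eqref{lind} implies the stated normal convergence, with $\beta_{n_j}^2=B(n_j,t_j)$, by Lindeberg's theorem. That convergence in turn implies (N), because $T_n\ge|S_n|$.~$\Box$

\section{Proofs of Theorems \ref{iid} and \ref{cotype}}

In this section $M_n$, $T_n$, $\Lambda$, (J), and (N) refer to the symmetric sequence $\{Y_n\}$ unless we say otherwise. Three further lemmas are used. The case $\ell=0$ of the first is contained in Corollary 1.3 of Li, Liang, and Rosalsky (2017 a).

\begin{lemma}\label{sym}
Let $0<b_n\uparrow\infty$, and let $\ell$ and $\ell^*$ be the a.s.\ values of $\limsup_n\|U_n\|/b_n$ and $\limsup_n\|S_n-\gamma_n\|/b_n$. Then $\ell\le2\ell^*$. If $\sum_n\PP(\|X\|>b_n)<\infty$, then $\ell^*\le C\ell$ with an absolute constant $C$.
\end{lemma}

\noindent{\it Proof}~~The first claim is the triangle inequality. For the second, let $\ell<\lambda<\infty$. Put
\[
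Z_{n,i}=X_iI\{\|X_i\|\le b_n\}-X_i'I\{\|X_i'\|\le b_n\},\quad i\le n.
\]
By monotonicity, $n\PP(\|X\|>b_n)\to0$. So with probability tending to $1$, $Z_{n,i}=Y_i$ for all $i\le n$ and $\max_{k\le n}\|U_k\|\le\lambda b_n$. As $\|Z_{n,i}\|\le2b_n$, it follows that $\EE\max_i\|Z_{n,i}\|\le3\lambda b_n$ for large $n$. By Jensen's inequality and \eqref{hj2} with unit weights,
\[
\EE\Big\|\sum_{i\le n}X_iI\{\|X_i\|\le b_n\}-\gamma_n\Big\|\le\EE\Big\|\sum_{i\le n}Z_{n,i}\Big\|\le C_0\lambda b_n
\]
for large $n$, with $C_0$ absolute. Hence $\PP(\|S_n-\gamma_n\|\le3C_0\lambda b_n)\ge1/2$ for large $n$.

By Fubini's theorem, some realization $\{d_n\}$ of $\{\sum_{i\le n}X_i'\}$ satisfies $\limsup_n\|S_n-d_n\|/b_n=\ell$ a.s. Comparing the two estimates gives $\|d_n-\gamma_n\|\le(3C_0+1)\lambda b_n$ for large $n$. So $\ell^*\le(3C_0+2)\lambda$, and we let $\lambda\downarrow\ell$.~$\Box$

\begin{lemma}\label{tau}
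For $t>0$ and $n\ge1$, we have $\EE\tau(t)<\infty$ and
\[
\PP(\tau(2t)\le n)\le\frac{n}{\EE\tau(t)},\qquad G(2t)\,\EE\tau(t)\le1 .
\]
\end{lemma}

\noindent{\it Proof}~~Considering $m$ consecutive blocks of length $n$, we get $\PP(\tau(t)>mn)\le\PP(\tau(2t)>n)^m$. Summing over $m\ge0$ gives $\EE\tau(t)\le n/\PP(\tau(2t)\le n)$. The denominator is positive for large $n$ because $Y$ is nondegenerate. For $n=1$ it equals $G(2t)$.~$\Box$

\vskip 0.3cm

The third lemma is a Fuk-Nagaev inequality.

\begin{lemma}\label{fn}
{\rm (Einmahl and Li (2008); Theorem 4 of the arXiv version)}~Let $Z_1,\dots,Z_n$ be independent mean zero $\BB$-valued random variables with finite moments of order $s>2$, and let $\Sigma=\sup_{\|f\|\le1}\sum_i\EE f(Z_i)^2$. Then for $x>0$,
\[
\PP\Big(\max_{k\le n}\Big\|\sum_{i\le k}Z_i\Big\|\ge2\,\EE\Big\|\sum_{i\le n}Z_i\Big\|+x\Big)\le\exp\Big(-\frac{x^2}{3\Sigma}\Big)+C_sx^{-s}\sum_{i\le n}\EE\|Z_i\|^s,
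\]
where $C_s$ depends only on $s$.
\end{lemma}

\noindent{\it Proof of Theorem \ref{iid}}~~For large $t$,
\begin{equation}\label{tails}
\tfrac12G(2t)\le\PP(\|X\|>t)\le2G(t/2).
\end{equation}
If (J) and (N) both fail, then Theorem \ref{main} (ii), applied to $2b$ and $b/2$, together with \eqref{tails} and Lemma \ref{sym}, gives (F). If one of them holds, choose $b\in\CC(a)$ with $\limsup_n\|U_n\|/b_n=1/5$ a.s. Then $\limsup_n\|Y_n\|/b_n\le2/5$, so $\sum_nG(b_n/2)<\infty$. Now \eqref{tails} and Lemma \ref{sym} give (E). It remains to prove the criteria for $\CC_p$.

\vskip 0.2cm

{\it The case $p=\infty$.} Suppose that $G(4t)\EE\tau(t)\ge\eta>0$ for large $t$. By Lemma \ref{tau}, $G(4t)\ge\eta G(2t)$ for large $t$, so (J) fails. If $t$ is large and $\Lambda(n,t)=nG(t)\le\eta/2$, then
\[
\PP(T_n>t/2)\le n/\EE\tau(t/4)\le nG(t)/\eta\le1/2 .
\]
So (N) fails by Lemma \ref{neg} (iii).

Conversely, suppose that (J) and (N) fail. Then $G>0$ everywhere, since otherwise \eqref{dom} would make $\tau(t)$ infinite with positive probability for some $t$. Next, $\liminf_{t\to\infty}G(2t)/G(t)>0$. Indeed, if $G(2t_j)\le2^{-j}G(t_j)$ with $t_j\uparrow\infty$, then the sequence that repeats each $t_j$ exactly $\lceil1/G(t_j)\rceil$ times satisfies (J). Finally, \eqref{dom} with $n=\lfloor c/G(t)\rfloor$ gives $\EE\tau(t/c)\ge2c(n+1)\ge2c^2/G(t)$ for large $t$. The last two facts imply \eqref{exit}.

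\vskip 0.2cm

{\it Preliminaries for $p<\infty$.} If $b\in\CC_p$ and $m\ge2^p$ is an integer, then $b_{mn}\ge2b_n$. Hence $\sum_nG(b_n)\le m+m\sum_nG(2b_n)$, and (J) always fails. So (F) is equivalent to the failure of (N). Put
\[
V(t)=t^pQ_p(t)=\EE\min(\|Y\|,t)^p,
\]
which is positive and nondecreasing. Comparing $\Lambda(n,w)=\sum_{k\le n}\PP(\|Y\|^p/w^p>k)$ with an integral, we obtain
\begin{equation}\label{lam}
\Lambda(n,w)\le nQ_p(wn^{1/p})\le\Lambda(n,w)+Q_p(w).
\end{equation}

{\it Necessity of \eqref{exit}.} Suppose that (N) fails, and take $c$ from \eqref{dom}. For large $t$ put
\begin{equation}\label{nw}
n=\lfloor c/Q_p(t)\rfloor\ge\frac{c}{2Q_p(t)},\qquad w=tn^{-1/p}.
\end{equation}
Then $\Lambda(n,w)\le c$ by \eqref{lam}, and \eqref{dom} yields
\begin{equation}\label{stay}
\PP\Big(\max_{k\le n}\|U_k\|\le t/c\Big)\ge2c .
\end{equation}
Thus $\EE\tau(t/c)\ge2c^2/Q_p(t)$. Since $Q_p(t/c)\ge c^pQ_p(t)$, \eqref{exit} follows.

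\vskip 0.2cm

{\it Necessity of \eqref{weak}.} Let $p=2$ and keep \eqref{nw}, so that $w^2\le2V(t)/c$ and $\EE T_n^{[w]}\le K_1w$. Let $1\le y\le t$, $\rho=t/y$, $\|f\|\le1$, and $\sigma^2=\EE(f(Y)^2I\{\|Y\|\le y\})$. We must bound $\sigma^2LL\rho/V(t)$. As $\sigma^2\le V(t)$, we may assume that $\rho$ is large and that $\sigma^2\ge V(t)/LL\rho$. Then
\begin{equation}\label{size}
\frac{n}{2\rho}\ge\frac{\sigma^2}{y^2}\cdot\frac{n}{2\rho}\ge\frac{c\rho}{4LL\rho}\ge1 .
\end{equation}
Consider the integers $l$ with $n/\rho\le2^l\le n$. Their number $m$ is within $1$ of $\log_2\rho$. Put
\[
Z_l=\sum_{2^{l-1}<k\le2^l}f(Y_k)I\{\|Y_k\|\le y\}.
\]
For the indices $k$ that occur here, $w\sqrt k\ge t/\sqrt{2\rho}\ge y$. By symmetry, $Z_l$ is therefore the conditional expectation of the corresponding sum of $f(Y_k)I\{\|Y_k\|\le w\sqrt k\}$, given all the variables $Y_kI\{\|Y_k\|\le y\}$. Jensen's inequality gives
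\[
\EE\max_l2^{-l/2}|Z_l|\le2\,\EE T_n^{[w]}\le2K_1w .
\]
By the Berry-Esseen theorem and \eqref{size}, the distribution function of $Z_l/(\sigma2^{(l-1)/2})$ is within $O(\rho^{-1/3})$ of the standard normal one, uniformly in $l$. For large $\rho$, each of these $m$ independent variables thus exceeds $\sqrt{\log m}$ with probability at least $1/m$. Hence $(1-e^{-1})\sigma\sqrt{(\log m)/2}\le2K_1w$, which proves \eqref{weak}.

\vskip 0.2cm

{\it Sufficiency.} Assume that $Q_p(t)\EE\tau(t)\ge\eta>0$ for $t\ge t_0\ge1$, and assume \eqref{weak} if $p=2$. We verify the hypothesis of Lemma \ref{neg} (iii). Let $c\le\min(1,\eta)/8$ be a small constant, to be fixed below. Let $w\ge t_0$ be so large that $Q_p(w)\le c$, and suppose that $\Lambda(n,w)\le c$. For the integers $l\ge0$ with $2^l\le n$, put
\[
\nu_l=n2^{-l},\qquad x_l=w\nu_l^{1/p},\qquad\lambda_l=\nu_lH(x_l)/x_l^2 .
\]
By \eqref{lam}, $\nu_lQ_p(x_l)=V(x_l)/w^p\le V(x_0)/w^p\le2c$. For $s>p$ and $y\ge0$, summing two geometric series gives $\sum_lx_l^p\min(y/x_l,1)^s\le C_{p,s}\min(y,x_0)^p$. Therefore
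\begin{equation}\label{sumq}
\sum_l\nu_lQ_s(x_l)\le2cC_{p,s}\qquad(s>p).
\end{equation}
By Lemma \ref{tau}, $\PP(\max_{k\le\nu_l}\|U_k\|>2x_l)\le2c/\eta\le1/4$. Also $\nu_lG(x_l)\le2c\le1/4$. So \eqref{hj2} with unit weights gives, for an absolute constant $K$,
\begin{equation}\label{second}
\EE\Big\|\sum_{k\le\nu_l}Y_kI\{\|Y_k\|\le x_l\}\Big\|^2\le K^2x_l^2 .
\end{equation}
Apply Lemma \ref{fn} to these truncated variables with $s=p+2$. For $A\ge1$ we get
\begin{equation}\label{block}
\PP\Big(\max_{k\le\nu_l}\|U_k\|>(2K+A)x_l\Big)\le\exp\Big(-\frac{A^2}{3\lambda_l}\Big)+(C_s+1)\nu_lQ_s(x_l).
\end{equation}
By \eqref{sumq}, we can fix $c$ so that the last terms sum to at most $1/4$. For the exponential terms there are three cases.
\begin{itemize}
\item If $p<2$, then $\sum_l\lambda_l\le\sum_l\nu_lQ_2(x_l)\le2cC_{p,2}$.
\item If $p>2$, then $\lambda_0\le K^2$ by \eqref{second}. As $H$ is nondecreasing, $\lambda_l\le K^22^{-l(1-2/p)}$.
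\item If $p=2$, then \eqref{weak} gives $\lambda_l=H(x_l)/w^2\le CV(x_0)/(w^2LL(2^{l/2}))\le C'/\log(l+2)$.
\end{itemize}
In the first two cases use $e^{-1/x}\le x$, and in the third sum a power of $l+2$. In each case we can choose $A$, independently of $n$ and $w$, so that the exponential terms sum to at most $1/4$. Every $k\le n$ lies in one of the intervals $(\nu_l/2,\nu_l]$, so \eqref{block} gives
\[
\PP\left(T_n>2^{1/p}(2K+A)w\right)\le1/2 .
\]
Thus (N) fails, and the proof is complete.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{cotype}}~~``(ii) $\Rightarrow$ (i)''. Suppose that $X$ satisfies (F) for $\CC_q$. We must show that it satisfies (F) for $\CC_\infty$. It is enough to prove that, for some $r\le q$,
\begin{equation}\label{goal}
Q_r(t)\le CG(t)\quad\mbox{for all large }t .
\end{equation}
Indeed, then $CG(4t)\ge Q_r(4t)\ge4^{-r}Q_q(t)$, so \eqref{exit} for $p=q$ implies \eqref{exit} for $p=\infty$.

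Suppose first that $\BB$ has cotype $r<q$. Take $n$ as in \eqref{nw} with $p=q$. Since $nG(t)\le c$, \eqref{stay} and \eqref{hj2} give $\EE\|\sum_{k\le n}Y_kI\{\|Y_k\|\le t\}\|^r\le Ct^r$. By cotype and symmetry, $n\EE(\|Y\|^rI\{\|Y\|\le t\})\le C't^r$. Hence $Q_r(t)\le C_1Q_q(t)$ for large $t$, with $C_1\ge1$. For $0<\epsilon<1$,
\[
Q_q(t)\le\epsilon^{q-r}Q_r(t)+G(\epsilon t).
\]
Choose $\epsilon$ with $C_1\epsilon^{q-r}=1/2$. Then $Q_r(\epsilon t)\le\epsilon^{-r}Q_r(t)\le2C_1\epsilon^{-r}G(\epsilon t)$, which is \eqref{goal}.

Finite dimensional spaces have cotype $2$, so it remains to treat $q=2$ with $\dim\BB<\infty$. There is then $\kappa>0$ with $H(y)\ge\kappa y^2(Q_2(y)-G(y))$. Suppose that $y\ge1$ and $G(y)\le\epsilon Q_2(y)$, where $0<\epsilon\le1/2$. Put $t=y/\sqrt\epsilon$. Then
\[
t^2Q_2(t)\le y^2Q_2(y)+t^2G(y)\le2y^2Q_2(y)\le4H(y)/\kappa .
\]
By \eqref{weak}, $LL(\epsilon^{-1/2})$ is bounded by a constant independent of $y$. This proves \eqref{goal} with $r=2$.

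\vskip 0.2cm

``(i) $\Rightarrow$ (ii)''. Suppose that (ii) fails. Then $\BB$ is infinite dimensional, and the infimum $q_{\BB}\in[2,\infty]$ of its cotypes is at least $q$. By the theorem of Maurey and Pisier (1976), $\ell_{q_{\BB}}$ is finitely representable in $\BB$. So for each $N$ there are unit vectors $z_1,\dots,z_N\in\BB$ with
\begin{equation}\label{upper}
\Big\|\sum_{i\le N}\alpha_iz_i\Big\|\le2\Big(\sum_{i\le N}|\alpha_i|^q\Big)^{1/q}\quad\mbox{for all real }\alpha_i .
\end{equation}
Let $\pi_j$, $j\ge1$, be probabilities proportional to $2^{-j^2}$. Put
\[
k_j=\lceil j/\pi_{j+1}\rceil,\qquad x_0=1,\qquad x_j=k_jx_{j-1},\qquad N_j=2^jk_j^2 .
\]
For each $j$ fix a family of $N_j$ unit vectors satisfying \eqref{upper}. To define $X$, choose a level $j$ with probability $\pi_j$, choose a member $z$ of the $j$th family uniformly, and set $X=Rx_jz$ with an independent sign $R$. Then $X$ is symmetric, so $\gamma_n=0$. Also $\EE\|X\|^q=\infty$, because $\pi_jx_j\ge j$.

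We have $\PP(\|X\|>x_j)/\PP(\|X\|>x_j/2)\to0$. As in the case $p=\infty$ above, $\{X_n\}$ therefore satisfies (J) with $a_n\equiv1$. By Theorem \ref{main}, $X$ satisfies (E) for $\CC_\infty$.

The probability that level $j+1$ does not occur among $X_1,\dots,X_{k_j}$ is at most $e^{-j}$. The probability that two of these variables use the same member of the $j$th family is at most $k_j^2/N_j=2^{-j}$. So a.s.\ neither happens for large $j$. Let $j$ be the highest level among $X_1,\dots,X_n$, and let $\nu\ge1$ be the number of times it occurs. A.s., for large $n$, we have $n<k_j$, and \eqref{upper} gives
\[
\|S_n\|\le nx_{j-1}+2x_j\nu^{1/q}\le3x_j\nu^{1/q}\le3\Big(\sum_{i\le n}\|X_i\|^q\Big)^{1/q}.
\]
Let $b\in\CC_q$. If $\sum_n\PP(\|X\|>b_n)<\infty$, then Theorem A, applied to $\|X\|^q$ and $b_n^q$, shows that $S_n/b_n\to0$ a.s. If the series diverges, then so does $\sum_n\PP(\|X\|>Ab_n)$ for every $A$, since (J) never holds for i.i.d.\ summands in $\CC_q$. In that case $\limsup_n\|S_n\|/b_n=\infty$ a.s. Thus $X$ satisfies (F) for $\CC_q$, and (i) fails.~$\Box$

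\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157-161 (1981).

\item Einmahl, U.: Toward a general law of the iterated logarithm in Banach space. Ann. Probab. {\bf 21}, 2012-2045 (1993).

\item Einmahl, U., Li, D.: Some results on two-sided LIL behavior. Ann. Probab. {\bf 33}, 1601-1624 (2005).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677-6693 (2008). arXiv:math/0608687.

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257-262 (1946).

\item Heyde, C. C.: A note concerning behaviour of iterated logarithm type. Proc. Amer. Math. Soc. {\bf 23}, 85-90 (1969).

\item Hoffmann-J\o rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. {\bf 52}, 159-186 (1974).

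\item Kesten, H.: Sums of independent random variables---without moment conditions. Ann. Math. Statist. {\bf 43}, 701-732 (1972).

\item Klass, M. J.: Toward a universal law of the iterated logarithm, Part I. Z. Wahrsch. Verw. Gebiete {\bf 36}, 165-178 (1976).

\item Klass, M. J., Tomkins, R. J.: On the limiting behavior of normed sums of independent random variables. Z. Wahrsch. Verw. Gebiete {\bf 68}, 107-120 (1984).

\item Kuelbs, J., Zinn, J.: Some stability results for vector valued random variables. Ann. Probab. {\bf 7}, 75-84 (1979).

\item Kuelbs, J., Zinn, J.: Some results on LIL behavior. Ann. Probab. {\bf 11}, 506-557 (1983).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A note on symmetrization procedures for the laws of large numbers. Statist. Probab. Lett. {\bf 121}, 136-142 (2017 a).

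\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017 b).

\item Martikainen, A. I., Petrov, V. V.: On necessary and sufficient conditions for the law of the iterated logarithm. Theory Probab. Appl. {\bf 22}, 16-23 (1977).

\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45-90 (1976).

\item Musielak, J.: Orlicz Spaces and Modular Spaces. Lecture Notes in Math. {\bf 1034}, Springer-Verlag, Berlin (1983).

\item Pruitt, W. E.: General one-sided laws of the iterated logarithm. Ann. Probab. {\bf 9}, 1-48 (1981 a).

\item Pruitt, W. E.: The growth of random walks and L\'evy processes. Ann. Probab. {\bf 9}, 948-956 (1981 b).

\item Rogozin, B. A.: On the existence of exact upper sequences. Teor. Veroyatnost. i Primenen. {\bf 13}, 701-707 (1968).

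\item Vvedenskaya, E. R.: On the existence of exact upper sequences. Teor. Veroyatnost. i Primenen. {\bf 29}, 385-387 (1984).

\end{enumerate}

\end{document}
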